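# Sure screening beyond the selection boundary in ultrahigh dimensional varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many variables must be kept in order to keep every active variable of a varying coefficient model, when no condition is placed on marginal correlations. There are $n$ observations, $p\ge n^2$ predictors and at most $s$ nonzero coefficient functions, each of smoothness $d\ge1$ and $L_2$ norm at least $\rho$. The data are sub-Gaussian. The conditional second moment matrix of the predictors is well conditioned, but depends on the index variable in an unknown and arbitrary way. The quantities $s$, $\rho$ and $\log p$ scale as powers of $n$, and $\ll$ means smaller by a power of $n$.

The answer is governed by $h=s^{2d+1}/(n^{2d}\rho^2)$. For signals above the testing rate, exact selection is possible if $h\ll1$ and impossible if $h\gg1$. Beyond this boundary, we prove that the minimax size of a sure screening set is $sh\,n^{o(1)}$, provided that $h\le s^{1/3}$ and $n\rho^{2+1/d}\gg\log p$. A polynomial time procedure, tuned to the parameters of the model class, attains this size. If $\min(s,h)\gg\sqrt{n/\log p}$, even $\sqrt p$ variables do not suffice. For Gaussian predictors and under a further smoothness condition, a version built on conditional quantile covariances attains the same upper bounds with heavy-tailed errors, an unknown monotone transformation and censoring.

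**Keywords:** Conditional quantile correlation; Joint screening; Minimax lower bound; Minimum model size.

## 1 Introduction

Suppose that $n$ independent observations follow the model

$$Y=\beta_1(T)X_1+\cdots+\beta_p(T)X_p+\varepsilon, \tag{1}$$

in which $T\in[0,1]$ is an index variable and only a small set $\mathcal M_*$ of the coefficient functions is nonzero. Since Fan and Lv [2], the usual analysis has two stages. A screening stage produces a short list that contains $\mathcal M_*$, and a second stage refits the model on that list and removes the inactive variables.

Marginal screeners for (1) were developed in [3, 4]. Xia, Li and Fu [1] introduced conditional quantile correlation (CQC) screening, which tolerates heavy tails, monotone transformations and censoring. These papers assume that every active variable has a large marginal utility. As [1] observes in its concluding section, a jointly important variable can violate this assumption, and joint screening under the CQC framework is left there as a problem. In simulations, screeners are compared by their *minimum model size*, the length of the shortest list that contains $\mathcal M_*$. We study the best value of this criterion that any procedure can guarantee.

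Several earlier works bear on the question.

- Forward selection [5] and copula partial correlation screening [6] account for joint effects and give sufficient conditions for success. In [5] the number of active variables is polylogarithmic. Minimax estimation in (1) is treated in [7].
- With constant coefficients, a well conditioned Gaussian design and $s\log p=o(n)$, a squared signal of order $(\log p)/n$ suffices for exact selection [8]. Fano's inequality shows that the same order is needed for a list of size $\sqrt p$. Screening is then no easier than selection, as far as rates are concerned. A lower bound for lists of prescribed size in continuous-time regression appears in [11].
- For sparse additive signals in white noise, selection is possible down to the nonparametric testing rate [9].
- The closest result is that of Wahl [10], for additive regression with dependent predictors and known $s$. In our notation, his exhaustive search succeeds if $n$ exceeds a multiple of
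$$\rho^{-2}\log p+s^{1/(4d)}\rho^{-2-1/(2d)}\sqrt{\log p}+s^{1+1/(2d)}\rho^{-1/d}\log^4p .$$
He notes that the factor $s^{1/(4d)}$ and the last term have no counterpart in white noise. Up to logarithms, the last term requires $h\le1$.

This paper makes four contributions, under the design and smoothness conditions of Section 2.2.

First, we determine the minimax minimum model size beyond the selection boundary. It equals
$$\frac{s^{2d+2}}{n^{2d}\rho^2}\,n^{o(1)}$$
when this quantity lies between $s$ and $s^{4/3}$ and $n\rho^{2+1/d}\gg\log p$. In this range, lengthening the list by some factor lowers the required squared signal by the same factor. Screening is therefore polynomially easier than selection.

Second, we locate the boundary for exact selection at the level of exponents. In model (1) the analogue of Wahl's last term is necessary, and the factor $s^{1/(4d)}$ is not.

Third, when $n\rho^{2+1/d}\gg\log p$, we find the sparsity exponent up to which the model can be screened to a size that can be refitted. It is strictly larger than the exponent for selection. Between the two, the first stage succeeds but no second stage can be uniformly consistent.

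Fourth, for Gaussian predictors we obtain a joint screening procedure based on conditional quantile covariances, with the same upper bounds.

Our arguments draw on several known ideas. Unbiased estimation of polynomials in a covariance matrix by products of independent averages appears in [13, 14]. The analysis of forward steps follows [18], correction by an approximate inverse follows [15], and screening along a graph of strong correlations goes back to [16]. The potential argument in Step 4 below is of the type used in [17]. Lower bounds that exploit an unknown covariance were proved for explained variance in [12, 13], and our tridiagonal matrix recalls the worst-case quadratic of [19]. The new ingredients are a rule that retains variables because the design *could* mask them, a bounded approximate inverse that limits the number of such variables, and a prior under which this many variables really are indistinguishable.

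Section 2 gives the procedure and the main theorems. Section 3 treats quantile correlation and survival data, and Section 4 treats two-stage approaches. Section 5 concludes. Proofs are in the Appendix.

## 2 Joint Screening for Varying Coefficient Models

### 2.1 Screening Methods

We write $|\cdot|$ for the Euclidean or Frobenius norm. For scalar, vector or matrix functions on $[0,1]$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue $L_2$, and $\|g\|_\infty=\sup_t|g(t)|$. For an interval $W$, put $\langle f,g\rangle_W=|W|^{-1}\int_Wf'g$, with norm $\|\cdot\|_W$. The vector $g_B$ is $g$ with the coordinates outside $B$ set to zero. Let $f_T$ be the density of $T$, and set
$$\Sigma(t)=\mathbb E(\mathbf X\mathbf X'\mid T=t),\qquad \Gamma(t)=f_T(t)\Sigma(t).$$

The procedure uses $s$, $\rho$, $d$ and a constant $K$ such that the eigenvalues of $\Gamma(t)$ lie in $[1/K,K]$. Put $r=\lceil d\rceil-1$ and $\omega=\lceil\log n\rceil$. Let $L_0,L_1,L_2$ be the smallest powers of two that are at least
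$$(\omega/\rho)^{1/d},\qquad n/(s\omega^{11}),\qquad(\omega\sqrt s/\rho)^{1/d},$$
respectively. Let $\Pi_i$ be the coordinatewise orthogonal projection onto piecewise polynomials of degree $r$ on $L_i$ equal intervals. The $L_0$ coarse intervals are called *cells*. Define
$$b=sL_1^{-2d},\qquad \bar h=\omega b/\rho^2. \tag{2}$$
Split the sample into $\omega^7$ folds of size $n_0=\lfloor n/\omega^7\rfloor$. Each stage of the computation takes its averages $\mathbb P_n$ over a fold not used before.

**Fitting.** Let $A(t)$ be an index set that is constant on each cell. Let $\mathcal S_A$ consist of the functions in the range of $\Pi_1$ whose $j$th coordinate vanishes wherever $j\notin A(t)$. Let $\beta^A$ minimize $\langle\beta-g,\Gamma(\beta-g)\rangle$ over $g\in\mathcal S_A$, and put $\Delta=\beta-\beta^A$. Starting from zero, define $\widehat\beta^{(i)}\in\mathcal S_A$ by
$$\langle g,\widehat\beta^{(i)}\rangle=\langle g,\widehat\beta^{(i-1)}\rangle+K^{-1}\mathbb P_n\big[g(T)'\mathbf X\{Y-\mathbf X'\widehat\beta^{(i-1)}(T)\}\big],\qquad g\in\mathcal S_A. \tag{3}$$
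Set $\widehat\beta=\widehat\beta^{(\omega^2)}$ and $\widehat\varepsilon=Y-\mathbf X'\widehat\beta(T)$.

**Utilities.** For a symmetric matrix function $V$, consider the residual covariance and the corrected coefficient
$$c_j=\Pi_0(\Gamma\Delta)_j,\qquad w_j=\Pi_0(\beta^A+V\Gamma\Delta)_j .$$
Their estimates lie in the range of $\Pi_0$. They are defined by requiring, for all $\phi$ in that range,
$$\langle\phi,\widehat c_j\rangle=\mathbb P_n\{\phi(T)X_j\widehat\varepsilon\},\qquad
\langle\phi,\widehat w_j\rangle=\langle\phi,\widehat\beta_j\rangle+\mathbb P_n\{\phi(T)(V(T)\mathbf X)_j\widehat\varepsilon\}. \tag{4}$$
Repeat (3) and (4) on new folds to get independent copies $\widetilde c_j,\widetilde w_j$. The utilities are
$$\widehat u_j(W)=\langle\widehat c_j,\widetilde c_j\rangle_W,\qquad \widehat u_j^V=\langle\widehat w_j,\widetilde w_j\rangle .$$

**Design diagnostics.** Let $E=V\Gamma-I$, with $j$th row $E_j'$. Then
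$$w_j=\Pi_0\beta_j+\Pi_0(E_j'\Delta). \tag{5}$$
Thus an active variable can be masked only through $E_j$, which depends on the design alone. We measure $E_j$ in two ways.

Let $\mathcal G$ be the space of piecewise polynomials of degree $2r$ on $L_2$ equal intervals. Let $\bar E$ be the entrywise projection of $E$ onto $\mathcal G$. Use the orthonormal multiwavelet basis of $\mathcal G$ [21]. It has $2r+1$ polynomials on each cell. It also has $2r+1$ functions on each dyadic interval of length $1/L$, $L_0\le L<L_2$, and these are orthogonal to polynomials of degree $2r$. The coefficient of $E_{jl}$ on a basis function $\psi$ has the unbiased estimate
$$\mathbb P_n\{\psi(T)(V(T)\mathbf X)_jX_l\}-I(j=l)\textstyle\int\psi. \tag{6}$$

- If (6) uses $n'$ observations, put $\lambda=(\omega\log p/n')^{1/2}$. The *thresholded estimate* $\widehat E$ keeps the estimated coefficients that exceed $2\lambda$ in absolute value.
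- The *exposure* of variable $j$ is $v_j=\|P_A\bar E_j\|^2$, where $(P_Ag)(t)=g(t)_{A(t)}$. Its estimate $\widehat v_j$ is the inner product of two unthresholded estimates of $P_A\bar E_j$, computed from (6) on two folds.

The procedure has four steps.

**Step 1.** Start with $A=\emptyset$. Repeat $\omega^2$ times: add to $A$ the $s$ indices outside $A$ with the largest $\widehat u_j([0,1])$.

**Step 2.** Repeat $\omega^2$ times: on each cell $W$, add to $A(t)$ the $s$ indices outside it with the largest $\widehat u_j(W)$. Keep $A$ fixed from now on.

**Step 3.** Take $V=I$. Let $U^{(0)}$ contain $\bigcup_tA(t)$ and every $j$ with $\widehat u_j([0,1])\ge\rho^2/\omega$ or $\widehat v_j\ge1/\bar h$. Compute $\widehat E$ on one fold and set
$$U^{(i+1)}=U^{(i)}\cup\{j:\widehat E_{jl}\ne0\text{ for some }l\in U^{(i)}\}.$$
Put $\widehat{\mathcal U}=U^{(\omega^2)}$.

**Step 4.** Start with $U=\widehat{\mathcal U}$ and repeat (a) and (b) $\omega^4$ times.

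(a) Divide one fold equally among $\lceil\omega\bar h\rceil$ rounds. Let $\widetilde\Gamma$ start as the $U\times U$ identity. In each round take $V=\widetilde\Gamma^{-1}$, padded with zeros. Let $\widehat E$ be the $U\times U$ block of the thresholded estimate, and update
$$\widetilde\Gamma(t)\leftarrow\operatorname{Proj}\{\widetilde\Gamma(t)+(2K^2)^{-1}\widetilde\Gamma(t)^{-1}\widehat E(t)\}. \tag{7}$$
Here Proj is the Frobenius projection onto symmetric matrices with eigenvalues in $[1/K,K]$. Retain $V$ and $\widehat E$ from the round with the smallest $\|\widehat E\|$.

(b) Replace $U$ by
$$\{j\in U:\ \widehat u_j^V\ge\rho^2/4\ \text{ or }\ \widehat v_j\ge1/\bar h\ \text{ or }\ \|\widehat E_j\|^2\ge1/\bar h\}.$$

The final $U$ is the screened set $\widehat{\mathcal M}$. The procedure uses $O(\omega^6)$ folds. Its cost is polynomial in $n$ and $p$, because $\widetilde\Gamma$ is needed only at the observed values of $T$.

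### 2.2 Theoretical Properties

Fix $d\ge1$ and $M\ge30$. Let $\mathcal P_n$ be the class of laws that satisfy the following conditions.

(C1) $1/M\le f_T\le M$ on $[0,1]$.

(C2) $\Sigma(t)\succeq I/M$ for all $t$. Moreover $\mathbb E\{\exp(R^2/M)\mid T\}\le2$ for $R=Y$ and for $R=a'\mathbf X$ with $|a|=1$.

(C3) Model (1) holds with $\mathbb E(\mathbf X\varepsilon\mid T)=0$. Each $\beta_j$ belongs to
$$\mathcal B=\{f:|f^{(r)}(t)-f^{(r)}(t')|\le M|t-t'|^{d-r}\text{ for all }t,t'\}.$$

(C4) $|\mathcal M_*|\le s$, and $\|\beta_j\|\ge\rho$ for every $j\in\mathcal M_*$.

We take $K=M^2$ and use the scaling
$$s=\lfloor n^\gamma\rfloor,\qquad\rho=n^{-\kappa},\qquad\log p=n^{\xi+o(1)},\qquad p\ge n^2,$$
with fixed $0<\gamma\le2\kappa<1$ and $\xi\ge0$. Define
$$\mu=1-\kappa/d,\qquad \eta=(2d+1)\gamma-2d\mu,\qquad \xi_*=\min(1-2\kappa,\ 2-4\kappa-\kappa/d).$$
Then $m=n\rho^{1/d}=n^\mu$ is the local sample size, and $h=s^{2d+1}/m^{2d}\sim n^\eta$.

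**Remark 1.** There is no marginal signal condition, and $\Sigma(t)$ need not be sparse or smooth. Conditions (C2) and (C3) bound $\|\beta\|_\infty$, so at most $O(\rho^{-2})$ variables can be active. This is why we take $\gamma\le2\kappa$. The inequality $\xi<\xi_*$ says that $\rho$ exceeds the testing rate. The stronger inequality $2\kappa+\xi<\mu$ says that $m\rho^2\gg\log p$; a condition of this type is also used in [5].

**Theorem 2.1.** *(Sure Screening Property) Suppose that $\eta\ge0$ and $2\kappa+\xi<\mu$. The following statements hold with probability tending to one, uniformly over $\mathcal P_n$.*

*(i) If $2\eta+\xi<\mu$, then $\mathcal M_*\subset\widehat{\mathcal U}$ and $|\widehat{\mathcal U}|\le\exp(C\log^3n)$.*

*(ii) If $3\eta+\xi<\mu$, then $\mathcal M_*\subset\widehat{\mathcal M}$ and $|\widehat{\mathcal M}|\le C\,sh\,(\log n)^{22d+3}$.*

For $\chi>1$, let $\mathcal P_n^0\subset\mathcal P_n$ be the subclass in which $T$ is uniform, $\varepsilon\sim N(0,1)$ is independent of $(\mathbf X,T)$, and $\mathbf X$ given $T=t$ is $N(0,\Sigma(t))$ with eigenvalues in $[1/\chi,1]$.

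**Theorem 2.2.** *(Limits of Screening) Fix any $\chi>1$. Every possibly randomized procedure $\widetilde{\mathcal M}$ with $|\widetilde{\mathcal M}|\le D_n$ satisfies*
$$\inf_{P\in\mathcal P_n^0}P(\mathcal M_*\subset\widetilde{\mathcal M})\to0$$
*in each of the following cases.*

*(i) $\eta>0$ and $D_n\le n^{\gamma+\min(\gamma,\eta)-\epsilon_0}$ for some $\epsilon_0>0$.*

*(ii) $2\min(\gamma,\eta)+\xi>1$ and $D_n\le\sqrt p$.*

*(iii) $\xi>\xi_*$ and $D_n\le\sqrt p$.*

Define the *minimax minimum model size* $D_n^*$ as the least $D$ for which some procedure returns at most $D$ indices and contains $\mathcal M_*$ with probability at least $1/2$ under every law in $\mathcal P_n$.

**Theorem 2.3.** *(Minimum Model Size) If $\eta>0$ and $\max(2\kappa,3\eta)+\xi<\mu$, then*
$$D_n^*=\frac{s^{2d+2}}{n^{2d}\rho^2}\,n^{o(1)}.$$
*Given $2\kappa+\xi<\mu$, the condition $3\eta+\xi<\mu$ holds whenever $3\eta\le\gamma$, that is, for model sizes up to $s^{4/3}$.*

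**Remark 2.** The formula has a simple reading. With $s$ variables in the model, coefficients can be resolved only down to intervals of length about $s/n$. The unresolved signal has squared norm $s(s/n)^{2d}=h\rho^2$. It can cancel the effect of a variable whose squared multiple correlation with the other active variables is $1/h$. Bounded eigenvalues leave room for $sh$ such variables. The lower bound shows that all of them may have to be kept. The upper bound shows that chains of masked variables masking one another add only logarithmic factors.

## 3 Quantile Correlation Screening for Survival Data

Now suppose that
$$Y=g\{\beta_0(T)+\mathbf X'\beta(T)+\varepsilon\},$$
where $g$ is unknown, continuous and strictly increasing. We observe $\widetilde Y=\min(Y,Z)$, where the censoring time $Z$ may be infinite. No moment of $\varepsilon$ is required. Fix $0<\tau-\delta_0<\tau+\delta_0<1$. We replace (C2) and (C3) by the following conditions.

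(D1) Given $T=t$, the variables $\mathbf X$, $\varepsilon$ and $Z$ are independent, and $\mathbf X\sim N(0,\Sigma(t))$ with eigenvalues in $[1/M,M]$.

(D2) The variable $g^{-1}(Y)$ has a continuous conditional density $f(\cdot\mid t)$. Every $y$ between the $(\tau\pm\delta_0)$th quantiles of $\widetilde Y$ lies in the range of $g$. For each such $y$, the function
$$a_y(t)=P(Z>y\mid T=t)\,f\{g^{-1}(y)\mid t\}$$
is at least $1/M$, and $a_y\beta_j\in\mathcal B$ for all $j\ge1$.

Let $\widehat Q_\tau$ be the sample $\tau$th quantile of $\widetilde Y$ on half of the data. Run the procedure on the other half, with response $M\,I(\widetilde Y>\widehat Q_\tau)$ and $K=4M^4$. For uncensored data, its first iteration ranks variables by the conditional quantile covariance in the numerator of the CQC of [1]. The output is unchanged by strictly increasing transformations of $\widetilde Y$.

**Theorem 3.1.** *(Sure Screening Property) Under (C1), (C4), (D1) and (D2), Theorem 2.1 and Theorem 4.1(i) below hold for this procedure, under the same conditions on the exponents.*

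Theorem 3.1 is an upper bound. We do not claim a matching lower bound within the class defined by (D2).

## 4 Two-Stage Approaches

After Step 1, compute the utilities with $V=0$ and set
$$\widehat{\mathcal M}_{\rm sel}=\{j\in A:\widehat u_j^0\ge\rho^2/4\}.$$

**Theorem 4.1.** *(Selection Boundary)*

*(i) If $\xi<\xi_*$ and $\eta<0$, then $\inf_{P\in\mathcal P_n}P(\widehat{\mathcal M}_{\rm sel}=\mathcal M_*)\to1$.*

*(ii) If $\xi>\xi_*$ or $\eta>0$, then $\inf_{P\in\mathcal P_n^0}P(\widetilde{\mathcal M}=\mathcal M_*)\to0$ for every procedure $\widetilde{\mathcal M}$.*

At the level of exponents, the critical squared signal for exact selection is therefore
$$\frac{\log p}{n}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{4d/(4d+1)}+\frac{s^{2d+1}}{n^{2d}}.$$

A list of $D$ variables, refitted with $\rho^{-1/d}$ basis functions each, has at most $n$ parameters exactly when $D\le m$. The next result covers this list size and the customary size $\lfloor n/\log n\rfloor$ used in [1].

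**Corollary 4.2.** *Suppose that $2\kappa+\xi<\mu$.*

*(i) Sure screening with at most $m$ variables is possible uniformly over $\mathcal P_n$ if $\gamma<\frac{2d+1}{2d+2}\mu$, and impossible if $\gamma>\frac{2d+1}{2d+2}\mu$.*

*(ii) If $d\ge3$, sure screening with at most $\lfloor n/\log n\rfloor$ variables is possible if $\gamma+\eta<1$, and impossible if $\gamma+\eta>1$.*

Exact selection already stops at $\gamma=\frac{2d}{2d+1}\mu$. Table 1 illustrates the regimes.

| Range of $\gamma$ | Conclusion |
|---|---|
| $(0,\ 0.453)$ | Exact selection is possible. |
| $(0.453,\ 0.510)$ | Selection is impossible; $D_n^*=n^{4\gamma-1.36+o(1)}$, small enough to refit. |
| $(0.510,\ 0.529)$ | $D_n^*=n^{4\gamma-1.36+o(1)}$, too large to refit. |
| $(0.529,\ 0.567)$ | $n^{4\gamma-1.36-o(1)}\le D_n^*\le\exp(C\log^3n)$. |
| $(0.567,\ 0.620)$ | $D_n^*\ge n^{4\gamma-1.36-o(1)}$. |
| $(0.620,\ 0.640]$ | $D_n^*>\sqrt p$. |

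Table 1: Consequences of the theorems for $d=1$, $\kappa=0.32$ and $\xi=0$. Endpoints are rounded.

## 5 Concluding Remarks

When the dependence among predictors changes with the index variable, a variable can be masked by small unresolved fluctuations of many other coefficients. Screening remains possible past the selection boundary because the design reveals which variables are at risk.

Three limitations should be noted. We do not determine the order of $D_n^*$ when $\eta>0$ and $\max(2\kappa,3\eta)+\xi\ge\mu$. The lower bounds involving $\eta$ use a covariance that changes on intervals of length about $s/n$, so smoothness assumptions on $\Sigma(t)$ may give different boundaries. Finally, the procedure is designed to attain the exponent. It needs $s$, $\rho$, $d$ and $K$, splits the sample heavily, and has not been studied numerically.

## Appendix: Proofs

Constants $C,c$ do not depend on $n$ or on the law. All statements are for large $n$.

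### A.1 Preliminaries

We use three elementary facts.

1. $\|\beta\|_\infty\le C$, because $\beta(t)=\Sigma(t)^{-1}\mathbb E(\mathbf XY\mid T=t)$.
2. Projection onto piecewise polynomials of degree $r$ with $L$ equal pieces approximates each $\beta_j$ within $CL^{-d}$ in supremum norm.
3. A vector polynomial $g$ of degree at most $2r$ satisfies $\sup_W|g|\le C\|g\|_W$, with $C$ free of the dimension.

By the third fact, a linear map into piecewise polynomials that acts separately on each piece, with $L_2$ operator norm at most $a$, has norm at most $Ca$ for $\|\cdot\|_\infty$.

Let $R$ have bounded sub-Gaussian norm given $T$, and let $g$ be nonrandom. Then $\mathbb E|g(T)'\mathbf XR|^k\le k!\,C^k\|g\|^2\|g\|_\infty^{k-2}$ for $k\ge2$. By Bernstein's inequality, an average over $n'$ observations satisfies
$$|(\mathbb P_n-\mathbb E)\{g(T)'\mathbf XR\}|\le C\big(\|g\|\sqrt{x/n'}+\|g\|_\infty x/n'\big) \tag{A.1}$$
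with probability at least $1-2e^{-x}$.

Lemmas 1 and 3 are applied conditionally on the folds used earlier. Thus $A$ and $V$ are nonrandom, with $|A(t)|\le N:=2\omega^2s$ and $\|V(t)\|_{\rm op}\le K$. Lemma 1 is used $O(\omega^4)$ times and Lemma 3 at most $n$ times. Their conclusions therefore hold simultaneously with probability tending to one, and we work on that event.

### A.2 Utilities and forward steps

**Lemma 1.** *Suppose that $\gamma<\mu$ and $\xi<\xi_*$. With probability at least $1-1/n$, for all $j$ and for $W=[0,1]$,*
$$\big|\widehat u_j(W)-\|c_j\|_W^2\big|\le\tfrac12\|c_j\|_W^2+\frac{\rho^2}{\omega^2},\qquad
\big|\widehat u_j^V-\|w_j\|^2\big|\le\tfrac12\|w_j\|^2+\frac{\rho^2}{\omega^2}.$$
*If $2\kappa+\xi<\mu$, the first bound also holds for all cells $W$.*

*Proof.* Since $\gamma<\mu$, we have $L_0\le L_1$. Let $P$ be the orthogonal projection onto $\mathcal S_A$, and let $\mathcal T=I-K^{-1}P\Gamma$ on $\mathcal S_A$. This operator is self-adjoint, acts separately on the $L_1$ intervals, and has norm at most $\varrho=1-K^{-2}$. Hence
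$$\|\mathcal T^iPg\|\le\varrho^i\|g\|,\qquad\|\mathcal T^iPg\|_\infty\le C\varrho^i\|g\|_\infty .$$

Let $\zeta_i(g)$ be the average in (3), centred at its conditional mean. The index $i=\omega^2+1$ refers to the fold used in (4). The normal equations $P\Gamma\Delta=0$ give
$$\langle g,\widehat\beta^{(i)}-\beta^A\rangle=-\langle g,\mathcal T^i\beta^A\rangle+K^{-1}\sum_{l\le i}\zeta_l(\mathcal T^{i-l}Pg). \tag{A.2}$$

Choose $C_1$ with $\|\beta^A-\mathcal T^i\beta^A\|_\infty\le C_1-1$ for all $i$. Redefine $\zeta_i$ as zero when $\|\widehat\beta^{(i-1)}\|_\infty>C_1$. Then (A.1) applies to every $\zeta_i$. Apply it with $x=C\log n$ to the piecewise Legendre basis of $\mathcal S_A$, whose elements are bounded by $C\sqrt{L_1}$. Outside an event of probability $n^{-2}$, the element of $\mathcal S_A$ that represents each $\zeta_i$ has supremum norm at most
$$C(NL_1\log n/n_0)^{1/2}\le C\omega^{-1/2}.$$
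Induction in (A.2) then gives $\|\widehat\beta^{(i)}\|_\infty\le C_1$ for all $i$. So the redefinition has no effect outside that event, and we use the redefined variables below.

For $\phi$ in the range of $\Pi_0$, put $g=\phi V\mathbf e_j$, where $\mathbf e_j$ is a coordinate vector. Then
$$\langle\phi,\widehat w_j-w_j\rangle=\langle\phi\mathbf e_j-\Gamma g,\widehat\beta-\beta^A\rangle+\zeta_{\omega^2+1}(g).$$
The same identity holds for $c_j$, with $V=I$ and the term $\phi\mathbf e_j$ omitted. We have $\|\phi\|_\infty\le C\sqrt{L_0}\|\phi\|$ and $\varrho^{\omega^2}\le1/n$. So (A.1) and (A.2) bound either error by
$$C\|\phi\|\sqrt{x/n_0}\qquad(1\le x\le n_0/L_0), \tag{A.3}$$
with probability at least $1-4\omega^2e^{-x}$.

Values $x\le C(L_0+\log p)$ are allowed, because $2\kappa/d<1$ and $\kappa/d+\xi<1$. Let $z$ be the restriction of $c_j$ or $w_j$ to $W$, and let $y,\widetilde y$ be the errors of its two estimates. These functions lie in a space of dimension $k=(r+1)L_0|W|$. A $1/2$-net and (A.3) give $\|y\|\le C\{(k+\log p)/n_0\}^{1/2}$.

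Next apply (A.3) with $x=C\log p$ and $\phi=z$ to both copies. Apply it also, given the first copy, with $\phi=y$ to the second. Simultaneously over $j$ and $W$,
$$\big|\langle z+y,z+\widetilde y\rangle-\|z\|^2\big|\le\tfrac12\|z\|^2+C(\log p+\sqrt{k\log p})/n_0 .$$
Divide by $|W|$. The last term is then at most $\rho^2/\omega^2$ under the stated conditions. ∎

Note that $2\kappa+\xi<\mu$ implies both $\gamma<\mu$ and $\xi<\xi_*$.

**Lemma 2.** *Suppose that $\gamma<\mu$ and $\xi<\xi_*$. After Step 1, $\|\Delta\|^2\le Cb$ and $|\mathcal M_*\setminus A|\le Cb/\rho^2$. If $2\kappa+\xi<\mu$, then after Step 2, $\|\Delta\|_\infty^2\le Cb$.*

*Proof.* Consider one iteration on a window $W$, which is $[0,1]$ or a cell. Put $F=\langle\Delta,\Gamma\Delta\rangle_W$ and $H=\mathcal M_*\setminus A$. The normal equations hold separately on each cell, so
$$F=\langle\Gamma\Delta,\ \Pi_0\beta_H+(I-\Pi_0)\beta_H+(I-\Pi_1)\beta_A\rangle_W .$$
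Since $\|\beta_H\|_W^2\le\|\Delta\|_W^2\le KF$, the Cauchy–Schwarz inequality gives
$$F\le C\big(\|c_H\|_W^2+|H|\rho^2/\omega^2+b\big).$$

Let $B$ be the set that is added. Its $|H|$ largest utilities have a sum at least as large as the sum over $H$. Lemma 1 therefore gives $\|c_B\|_W^2\ge\frac13\|c_H\|_W^2-C|H|\rho^2/\omega^2$. The function $\beta^A+c_B/K$ belongs to the enlarged space on $W$, so $F$ decreases by at least $\|c_B\|_W^2/K$. Thus
$$F_{\rm new}\le(1-c)F+C\big(b+|H|\rho^2/\omega^2\big). \tag{A.4}$$

In Step 1, (C4) gives $|H|\rho^2\le KF$, so the last term of (A.4) is absorbed into the first. After $\omega^2$ iterations $F\le Cb$, which proves the first two claims.

In Step 2, $|H|\rho^2\le Cb$ throughout. Hence (A.4) gives $\|\Delta\|_W^2\le Cb$ on every cell at the end. On a cell, $\beta_H$ is within $C\sqrt{|H|}L_0^{-d}\le C\sqrt b$ of a vector polynomial, so $\sup_W|\beta_H|\le C\sqrt b$. Therefore $\beta$ is within $C\sqrt b$ of $\mathcal S_A$ in supremum norm. The map $\beta\mapsto\beta^A$ fixes $\mathcal S_A$ and is bounded for $\|\cdot\|_\infty$. The last claim follows. ∎

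### A.3 Design diagnostics

In this subsection and the next, $\eta\ge0$ and $\max(2\kappa,2\eta)+\xi<\mu$. When Step 4 is considered we also assume $3\eta+\xi<\mu$. We have
$$L_1\le L_2=n^{1-\gamma+\eta/(2d)+o(1)},\qquad\bar h\asymp h\,\omega^{22d+1}.$$
Since $\xi<\mu-\gamma=(\gamma-\eta)/(2d)$ and $\gamma\le2\kappa$,
$$\xi+\frac{\eta}{2d}<\frac{\gamma}{2d}\le1-\mu. \tag{A.5}$$

The sample size $n'$ in (6) is $n^{1+o(1)}$ for a whole fold and $n^{1-\eta+o(1)}$ for a round of Step 4(a). In the latter case $\eta<\mu/3\le\gamma/2$, because $\eta\ge0$ forces $\gamma\ge2\mu/3$. In both cases,
$$L_2\log p\le n',\qquad\lambda^2L_0\bar h^2\to0,\qquad\bar h\sqrt{NL_2}\,\frac{\log p}{n_0}\to0. \tag{A.6}$$
The first relation follows from (A.5). The second is $2\eta+\xi<\mu$ or $3\eta+\xi<\mu$, according to the case. The third is $2\eta+2\xi+\eta/(2d)<1$, which is the sum of (A.5) and $2\eta+\xi<\mu$.

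**Lemma 3.** *With probability at least $1-n^{-2}$, all the estimates (6) are within $\lambda$ of their means, and*
$$|\widehat v_j-v_j|\le v_j/2+o(1/\bar h)\quad\text{for all }j.$$
*On this event the following hold.*

*(a) Every coefficient of $\bar E-\widehat E$ in the estimated block is at most $3\lambda$ in absolute value.*

*(b) $\langle\widehat E,E\rangle\ge\frac12\|\widehat E\|^2$ on that block.*

*(c) Each column of $\widehat E$ has at most $n$ nonzero entries.*

*(d) At most $CN\bar h$ indices have $\widehat v_j\ge1/\bar h$.*

*Proof.* By (A.1) and (A.6), every coefficient error is at most $C(\log p/n')^{1/2}\le\lambda$. The same holds in the piecewise Legendre basis of $\mathcal G$. Hence the error $y$ of the first estimate of $z=P_A\bar E_j$ satisfies $\|y\|_\infty\le C(NL_2\log p/n_0)^{1/2}$.

Also $\|z\|_\infty\le C$. Apply (A.1) with $R=(V(T)\mathbf X)_j$ and $g=z$ on both folds, and with $g=y$ on the second. This gives
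$$|\widehat v_j-v_j|\le v_j/2+C\sqrt{NL_2}\,(\log p)/n_0,$$
and (A.6) controls the last term.

Statement (a) is immediate. A retained coefficient differs from the true one by at most half its own size, which gives (b). Its true value is at least $\lambda$ in size, and each column of $E$ has norm at most $C$, which gives (c). Finally,
$$\sum_jv_j\le\int\sum_{l\in A(t)}|E(t)\mathbf e_l|^2\,dt\le CN,$$
which gives (d). ∎

**Lemma 4.** *Let $B$ be any index set. Suppose that the estimated block contains row $j$ and the columns in $\mathcal M_*$. If $\widehat v_j<1/\bar h$ and $\|(\widehat E_j)_{B\cap\mathcal M_*}\|^2<1/\bar h$, then $\|\Pi_0(E_j'\Delta_B)\|=o(\rho)$, uniformly in $j$ and $B$.*

*Proof.* Let $\widetilde\Delta=(\Pi_2\beta-\beta^A)_B$. Then $\|\widetilde\Delta-\Delta_B\|_\infty\le C\sqrt sL_2^{-d}\le C\rho/\omega$, so we may replace $\Delta_B$ by $\widetilde\Delta$. By Lemma 2, $\|\widetilde\Delta\|_\infty\le C\sqrt b$.

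Take $\phi$ in the range of $\Pi_0$ with $\|\phi\|=1$. The coordinates of $\phi\widetilde\Delta$ lie in $\mathcal G$. With $g=\phi(I-P_A)\widetilde\Delta$,
$$\langle\phi,E_j'\widetilde\Delta\rangle=\langle P_A\bar E_j,\phi\widetilde\Delta\rangle+\langle\widehat E_j,g\rangle+\langle\bar E_j-\widehat E_j,g\rangle .$$
The first two terms are at most $C\sqrt{b/\bar h}=C\rho/\sqrt\omega$ in size. The third is at most $3\lambda$ times the $\ell_1$ norm of the multiwavelet coefficients of $g$.

Fix a cell $W$ and put $\phi_W=\phi I_W$. By Lemma 2, $g$ has at most $\bar h$ nonzero coordinates on $W$, each equal to $\phi\,\Pi_2\beta_l$.

- The coefficients on the cell polynomials have $\ell_1$ norm at most $C\sqrt{\bar hb}\,\|\phi_W\|\le C\bar h\rho\|\phi_W\|$.
- At level $L$, we may subtract from $\Pi_2\beta_l$ its approximation of degree $r$ on $L$ pieces without changing the coefficients. For each $l$, these $O(L/L_0)$ coefficients thus have $\ell_2$ norm at most $CL^{-d}\|\phi_W\|$. Their $\ell_1$ norms sum over dyadic $L\ge L_0$ to at most $CL_0^{-d}\|\phi_W\|\le C\rho\|\phi_W\|$.

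Since $\sum_W\|\phi_W\|\le\sqrt{L_0}$, the third term is at most $C\lambda\sqrt{L_0}\,\bar h\rho$. This is $o(\rho)$ by (A.6). ∎

### A.4 Proof of Theorem 2.1

*Part (i).* Lemmas 1–3 and the bound $\sum_j\|c_j\|^2\le Cb$ give $|U^{(0)}|\le NL_0+CN\bar h$. By Lemma 3(c),
$$|\widehat{\mathcal U}|\le|U^{(0)}|(n+1)^{\omega^2}\le\exp(C\log^3n).$$

Put $H_i=\mathcal M_*\setminus U^{(i)}$. Since $\beta^A$ vanishes outside $U^{(0)}$, we have $\Delta=\Delta_{U^{(i)}}+\beta_{H_i}$. Let $j\in H_{i+1}$. Then $\|c_j\|=o(\rho)$, $\widehat v_j<1/\bar h$, and $\widehat E_{jl}=0$ for all $l\in U^{(i)}$. Lemma 4 with $B=U^{(i)}$ gives
$$\|\Pi_0(\Gamma\beta_{H_i})_j\|=\|c_j-\Pi_0(E_j'\Delta_{U^{(i)}})\|=o(\rho).$$
Also $\|\beta_j-\Pi_0\beta_j\|=o(\rho)$. Summing over $j\in H_{i+1}$ and using (C4),
$$|\langle\beta_{H_{i+1}},\Gamma\beta_{H_i}\rangle|\le o(\rho)\sqrt{|H_{i+1}|}\,\|\beta_{H_i}\|\le o(1)\|\beta_{H_i}\|^2 .$$
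Therefore
$$K^{-1}\|\beta_{H_i}\|^2\le\langle\beta_{H_i},\Gamma\beta_{H_i}\rangle\le K\|\beta_{H_i\setminus H_{i+1}}\|\,\|\beta_{H_i}\|+o(1)\|\beta_{H_i}\|^2 .$$
It follows that $\|\beta_{H_{i+1}}\|^2\le(1-c)\|\beta_{H_i}\|^2$. After $\omega^2$ steps this is below $\rho^2$, so $H_{\omega^2}$ is empty.

*Part (ii).* Suppose that $\mathcal M_*\subset U$ at the start of one repetition of Step 4, and let $U'$ be its output.

On the $U\times U$ block, $E=\widetilde\Gamma^{-1}(\Gamma_{UU}-\widetilde\Gamma)$. The projection in (7) is onto a convex set containing $\Gamma_{UU}(t)$. By Lemma 3(b), one round therefore decreases $\|\Gamma_{UU}-\widetilde\Gamma\|^2$ by at least
$$\frac{\langle\widehat E,E\rangle}{K^2}-\frac{\|\widetilde\Gamma^{-1}\widehat E\|^2}{4K^4}\ge\frac{\|\widehat E\|^2}{4K^2}.$$
The initial value is at most $K^2|U|$. Hence the retained round has $\|\widehat E\|^2\le C|U|/(\omega\bar h)$, and at most $|U|/2$ of its rows have $\|\widehat E_j\|^2\ge1/\bar h$.

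Lemma 3(d) bounds the number of indices kept for their exposure. By Lemma 1 and (5), at most $C\|E\Delta\|^2/\rho^2\le\bar h$ inactive indices have $\widehat u_j^V\ge\rho^2/4$. Altogether,
$$|U'|\le|U|/2+CN\bar h .$$

Now let $j\in\mathcal M_*$ have $\widehat v_j<1/\bar h$ and $\|\widehat E_j\|^2<1/\bar h$. Lemma 4 with $B=\{1,\dots,p\}$ and (5) give $\|w_j\|\ge(1-o(1))\rho$. Lemma 1 then gives $\widehat u_j^V\ge\rho^2/4$. So $\mathcal M_*\subset U'$.

By part (i), the starting set contains $\mathcal M_*$ and has at most $2^{\omega^4}$ elements. After $\omega^4$ repetitions, $\mathcal M_*\subset\widehat{\mathcal M}$ and $|\widehat{\mathcal M}|\le CN\bar h\le Csh\,\omega^{22d+3}$. ∎

### A.5 Proof of Theorem 2.2

We use Fano's inequality in the following form. For laws $P_1,\dots,P_{p'}$ and $Q$, and any list with at most $D<p'$ elements,
$$\frac1{p'}\sum_jP_j(j\in\widetilde{\mathcal M})\le\frac{\max_j{\rm KL}(P_j\|Q)+\log2}{\log(p'/D)}. \tag{A.7}$$

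**Part (iii).** Let $\Sigma=I$ and let only variable $j$ be active. Take $L=\lfloor c\rho^{-1/d}\rfloor$ and $\beta_j(t)=\rho\sum_{\ell\le L}\pm\phi(Lt-\ell+1)$, with independent fair signs. Here $\phi$ is smooth, supported in $(0,1)$, and $\|\phi\|=1$. For small $c$ these laws belong to $\mathcal P_n^0$.

Let $P_j$ be the mixture and $Q$ the law with $\beta=0$. Put $a_\ell^2=\rho^2\sum_iX_{ij}^2\phi^2(LT_i-\ell+1)$. Given the design, interval $\ell$ contributes at most $\min(a_\ell^2/2,\log\cosh a_\ell^2)$ to the divergence, by convexity and the chi-squared bound. Hence
$${\rm KL}(P_j\|Q)\le C\min(n\rho^2,\ n^2\rho^4/L)\le Cn^{\xi_*}=o(\log p).$$
Now (A.7) proves (iii).

If $\xi\ge1$, part (ii) follows from (iii). Otherwise its hypothesis implies $\eta>0$. So we assume $\eta>0$ from now on and treat (i) and (ii) with one construction.

**The design.** Fix small $\delta,\epsilon>0$ and an integer $k>6/\epsilon$. Let $J$ be the $k\times k$ tridiagonal matrix with diagonal entries $1-3\delta$ and neighbouring entries $\delta$. Its eigenvalues lie in $[1-5\delta,1-\delta]$. Put
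$$\Lambda=J^{-1}-I,\qquad\pi=J^{-1}\mathbf e_1,\qquad\alpha=\delta\varsigma(I-J)^{-1}\mathbf e_k,$$
where $\varsigma\le1$ is specified below. Then
$$0\prec\Lambda\preceq10\delta I\preceq I,\qquad|\alpha|\le\varsigma,\qquad\Lambda\alpha=\delta\varsigma J^{-1}\mathbf e_k,\qquad|\pi_k|=\delta^{k-1}/\det J>0.$$

Reserve $k$ *blocks* of $q=\lfloor s/(2k)\rfloor$ predictors, and write $x_{(a)}$ for the part of $x$ in block $a$. From the other predictors form $G$ disjoint *clusters* of size $g$. Let $\bar x_c$ be $g^{-1/2}$ times the sum over cluster $c$. With $h_*=\lfloor\min(s,h)n^{-3d\epsilon}\rfloor$, we take
$$(G,g,\varsigma)=(\lfloor sn^{-\epsilon}\rfloor,\ h_*,\ 1)\ \text{ for (i)},\qquad(G,g,\varsigma)=(1,\ 1,\ h_*^{-1/2})\ \text{ for (ii)}.$$
Choose $\epsilon$ so that $3d\epsilon<\min(\gamma,\eta)$.

Divide $[0,1]$ into $L=\lceil n^{1+\epsilon}/s\rceil$ equal *zones*. The parameter is a collection $\theta=(\theta_{\ell ca})$ of vectors in $\mathbb R^q$, indexed by zone, cluster and block. Write $z_{\ell c}(x)=(\theta_{\ell ca}'x_{(a)})_{a\le k}$. For $t$ in zone $\ell_0$, define $\Sigma(t)$ by
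$$x'\Sigma(t)^{-1}x=|x|^2+\sum_{|\ell-\ell_0|\le1}\ \sum_{c\le G}\big|\Lambda^{1/2}\{z_{\ell c}(x)-I(\ell=\ell_0)\bar x_c\alpha\}\big|^2. \tag{A.8}$$
Thus $\Sigma(t)^{-1}=I+B_{\ell_0}'B_{\ell_0}$, where $B_{\ell_0}$ is affine in $\theta$ and has at most $3kG$ rows.

**The coefficients.** Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero outside $[-1,2]$. Put $\phi_\ell(t)=\phi(Lt-\ell+1)$. Under hypothesis $c$, the variables in cluster $c$ have the constant coefficient $\rho$, and
$$\beta_{(a)}(t)=2\rho\mathbf 1-\frac{\sqrt g\rho}{\delta\varsigma\pi_k}\,\pi_a\sum_\ell\phi_\ell(t)\theta_{\ell ca}. \tag{A.9}$$
All other coefficients are zero.

**The prior.** Put $n_*=\lceil2n/L\rceil\asymp sn^{-\epsilon}$. Give $\theta$ the density proportional to
$$\exp\Big\{-\frac q2|\theta|^2-\frac{n_*}2\sum_\ell\log\det(I+B_\ell'B_\ell)\Big\}. \tag{A.10}$$

With $\Omega=I+B'B$, the second derivative of $\log\det\Omega$ in a direction $\dot B$ is
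$$2\operatorname{tr}(\Omega^{-1}\dot B'\dot B)-\big|\Omega^{-1/2}(B'\dot B+\dot B'B)\Omega^{-1/2}\big|^2\ge-4|\dot B|^2.$$
Each $\theta_{\ell ca}$ enters at most three of the $B_\ell$. The negative log density therefore has Hessian at least $(q-6n_*)I\succeq(q/2)I$.

The density is even, since changing the sign of $\theta$ amounts to changing the sign of the block coordinates of $x$. Concentration for strongly log-concave laws [22] now shows that every linear functional of $\theta$ with norm one exceeds $y$ in absolute value with probability at most $2e^{-qy^2/4}$.

A union bound and a $1/4$-net argument give the following with prior probability tending to one.

- All entries of $\theta$ are at most $C\sqrt{\log n/s}$ in size.
- Each $q\times G$ matrix $(\theta_{\ell ca})_{c\le G}$ has operator norm at most 10.

On this event $\|B_\ell\|_{\rm op}^2\le C_0\delta$ for an absolute constant $C_0$. For small $\delta$, the eigenvalues of $\Sigma(t)$ then lie in $[\max(1/\chi,1/M),1]$.

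The entries of the second term in (A.9) are at most $C\rho\sqrt{h_*\log n/s}$. This is both $o(\rho)$ and $o(L^{-d})$, by the choice of $h_*$. So all coefficients belong to $\mathcal B$, and the $kq+g\le s$ active ones have norm at least $\rho$. Finally $\|\beta\|_\infty\le3$, so (C2) holds. The law thus belongs to $\mathcal P_n^0$ with prior probability tending to one, and it suffices to bound the Bayes probability of success.

**The posterior given the design.** Give the statistician exactly $n_*$ observations from each zone. The original sample can be simulated from these, except when its count in some zone exceeds $n_*$. That event has probability $o(1)$.

In this experiment the determinants in (A.10) cancel the Gaussian normalizing constants. Given the $T_i$, the joint density of $\theta$ and the predictors is proportional to
$$\exp\Big\{-\frac q2|\theta|^2-\frac12\sum_i\mathbf X_i'\Sigma(T_i)^{-1}\mathbf X_i\Big\}. \tag{A.11}$$
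Given the design, the vectors $(\theta_{\ell ca})_{a\le k}$ are therefore independent Gaussian vectors over $(\ell,c)$. Their covariances involve only the block predictors and do not depend on $c$.

Fix $\ell$ and $c$, and consider the observations in zones $\ell-1,\ell,\ell+1$. Let $\mathbb X_a$ be their data matrix for block $a$, and put $S_a=\mathbb X_a\mathbb X_a'/q$. Let $\bar{\mathbf x}$ have entries $\bar X_{ic}$ in zone $\ell$ and zero in the neighbouring zones.

Given $\theta$, the covariance of a row of $\mathbb X_a$ lies between $0$ and $I$ and differs from $I$ by a matrix of rank at most $3kG$. So $\mathbb X_a$ is a standard Gaussian matrix plus a perturbation. On each zone, the operator norm of the perturbation is at most that of an $n_*\times3kG$ standard Gaussian matrix. The usual singular value bounds for Gaussian matrices give $\|S_a-I\|_{\rm op}\le Cn^{-\epsilon/2}$, except with probability $Ce^{-cn_*}$. Hence, with probability tending to one, for all $\ell,c,a$,
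$$\|I-S_a^{-1}\|_{\rm op}\le n^{-\epsilon/3},\qquad|\bar{\mathbf x}|\le C\sqrt n. \tag{A.12}$$

Let $y_a$ be the posterior mean of $\mathbb X_a\theta_{\ell ca}$, and stack these vectors into $y$. Put $S=\operatorname{diag}(S_1,\dots,S_k)$. Setting the gradient of the exponent in (A.11) to zero gives
$$S^{-1}y+(\Lambda\otimes I)y=\Lambda\alpha\otimes\bar{\mathbf x}.$$
Equivalently,
$$y=\delta\varsigma\,\mathbf e_k\otimes\bar{\mathbf x}+(J\otimes I)(I-S^{-1})y. \tag{A.13}$$

Expand $y$ in a Neumann series. The leading term is supported on block $k$. Since $J$ is tridiagonal, each further term reaches only one more block. The first $k-1$ terms therefore vanish on block 1, and
$$|y_1|\le2\delta\varsigma\,n^{-(k-1)\epsilon/3}|\bar{\mathbf x}| .$$
Multiplying (A.13) by $\pi'\otimes I$ and using $\pi'J=\mathbf e_1'$, we obtain
$$\Big|\sum_a\pi_ay_a-\delta\varsigma\pi_k\bar{\mathbf x}\Big|=|(I-S_1^{-1})y_1|\le2\delta\varsigma\,n^{-k\epsilon/3}|\bar{\mathbf x}| . \tag{A.14}$$

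Under hypothesis $c$, the response vector given the design is Gaussian. Its covariance $\Xi\succeq I$ depends only on the $T_i$ and the block predictors. The cluster contributes $\sqrt g\rho\bar X_{ic}$ to its mean. Since $\phi_\ell=1$ on zone $\ell$, (A.14) shows that the second term of (A.9) cancels this contribution, up to a vector of norm
$$CL\sqrt n\,n^{-k\epsilon/3}=o(1).$$
Let $\mathbf m_0$ be the contribution of the term $2\rho\mathbf 1$. On the event (A.12), the conditional law of the responses is thus within $o(1)$ of $N(\mathbf m_0,\Xi)$ in total variation, uniformly in $c$.

**Part (i).** The law of the design does not depend on $c$. All $G$ mixtures are therefore within $o(1)$ of one common law. A list of size $D_n$ contains at most $D_n/g$ whole clusters. For uniform $c$, the probability of success is at most $D_n/(gG)+o(1)$. Since $gG\asymp n^{\gamma+\min(\gamma,\eta)-(3d+1)\epsilon}$, this tends to zero when $(3d+1)\epsilon<\epsilon_0$.

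**Part (ii).** Let the single cluster be $\{j\}$, with $j$ uniform among the $p-kq$ predictors outside the blocks. Replace the conditional law of the responses by $N(\mathbf m_0,\Xi)$, at a cost $o(1)$, and call the result $P_j$. The joint law of the $T_i$, the block predictors and the responses does not depend on $j$. Let $Q$ combine that law with independent standard normal values for all other predictors.

Under $P_j$, only column $j$ has a different conditional law. Given the block predictors, the exponent in (A.11) is a quadratic form in $\theta$ and that column. Integrating out $\theta$ amounts to minimizing the form over $\theta$, and we may compare with $\theta=0$. So column $j$ is centred Gaussian with precision between $I$ and $(1+\alpha'\Lambda\alpha)I\preceq(1+\varsigma^2)I$. Hence
$${\rm KL}(P_j\|Q)\le C n\varsigma^4=Cn/h_*^2 .$$
This is $o(\log p)$ for small $\epsilon$, and (A.7) completes the proof. ∎

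### A.6 Remaining proofs

*Proof of Theorem 2.3.* Since $\gamma\le2\kappa<\mu$, we have $\eta<\gamma$. Theorems 2.1(ii) and 2.2(i) then give $D_n^*=n^{\gamma+\eta+o(1)}$. If $3\eta\le\gamma$, then $3\eta+\xi\le2\kappa+\xi<\mu$. ∎

*Proof of Theorem 4.1.* If $\eta<0$, then $\gamma<\mu$ and $b=o(\rho^2)$. Lemma 2 gives $\mathcal M_*\subset A$ and $\|\beta^A-\beta\|=o(\rho)$. With $V=0$, the norm $\|w_j\|$ is therefore at least $(1-o(1))\rho$ for active $j$ and $o(\rho)$ for inactive $j$. Lemma 1 proves (i).

For (ii), discard the output whenever it has more than $s$ elements, and apply Theorem 2.2(i) or (iii) with $D_n=s$. ∎

*Proof of Theorem 3.1.* With probability tending to one, uniformly over the class, $y=\widehat Q_\tau$ lies in the range specified in (D2). Condition on this value. Gaussian integration by parts, as in [20], and (D1) give
$$\mathbb E\{\mathbf X\,I(\widetilde Y>y)\mid T=t\}=a_y(t)\Sigma(t)\beta(t).$$
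The response $M\,I(\widetilde Y>y)$ thus follows model (1) with coefficients $Ma_y\beta_j$. These have the same support as $\beta$, and the nonzero ones have norm at least $\rho$. Conditions (C1)–(C4) hold with $2M^2$ in place of $M$, so the earlier theorems apply. ∎

*Proof of Corollary 4.2.* The inequality $\gamma<\frac{2d+1}{2d+2}\mu$ is equivalent to $\gamma+\eta<\mu$. Since $\gamma<\mu$, both impossibility statements follow from Theorem 2.2(i). When $\eta<0$, both positive statements follow from Theorem 4.1(i). When $\eta\ge0$, it suffices by Theorem 2.1(ii) to show that $3\eta\le\gamma$.

In (i), $\eta<\mu-\gamma=(\gamma-\eta)/(2d)$, so $3\eta\le(2d+1)\eta<\gamma$.

In (ii), $2\kappa<\mu$ gives $\mu>2d/(2d+1)\ge6/7$. If $3\eta>\gamma$, then $\gamma>2d\mu/(2d+2/3)>3/4$, and so $\gamma+\eta>1$. This contradicts the hypothesis. ∎
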